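# The Price of Inexact Advice in Linear Bandit Verification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Karnin's explore-verify framework, a candidate best arm of a linear bandit is checked with the help of constant-factor estimates of all the gaps. We ask how far the cost of this check can fall when the estimates have relative error $\eta\in(0,1/2]$. Let $\rho^*$ be the optimal design value of the instance and $\delta\le 1/100$ the failure probability. In the worst case over sets of $K\ge 2d$ arms in dimension $d$, the cost is

$$\rho^*\cdot\Big(\log(1/\delta)+\min\big\{\log K,\ \sqrt{d\log(1/\delta)}+\eta d\big\}\Big),$$

up to constants and to polylogarithmic factors on the term $\eta d$. The lower bound holds for the expected cost of adaptive algorithms under Gaussian noise. In particular, for $K\le e^d$ the $\log K$ in Karnin's verifier cannot be removed with his advice. The proof also determines, up to polylogarithmic factors, the cost of tolerant Gaussian testing for the hardest norm. This cost is linear in the tolerance, whereas for $\ell_1$ it is known to be quadratic.

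## 1 Introduction

In a linear bandit the arms are vectors in $\mathbb R^d$, and querying an arm returns a noisy value of an unknown linear function. Identifying the best of $K$ arms with failure probability $\delta$ requires order $\rho^*\log(1/\delta)$ queries, where $\rho^*$ is the value of an experimental design problem [18, 5]. The optimal design depends on the best arm and on the gaps, which the player does not know.

Karnin [9] handles this by splitting the task in two. An exploration procedure produces *advice*, consisting of a candidate arm and constant-factor estimates of the gaps. A verification procedure samples from the design that the advice suggests, and then accepts or rejects the candidate. Apart from a rounding term, his verifier uses $O(\rho^*\log(K\rho^*/\delta))$ queries. The $\log K$ comes from a union bound over the arms. When $K$ is exponential in $d$, as for combinatorial arm sets, it can be as large as $d$.

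One might expect this term to be removable. The usual reason for paying more than $\rho^*\log(1/\delta)$ is that the player must search for the answer, and a verifier has been told the answer. Failing that, one might expect more accurate advice, for instance from a simulator, to remove it.

We show that both expectations fail in the worst case. With constant-factor advice the union bound is necessary. With relative error $\eta$, the overhead at constant confidence drops from $d$ to about $\eta d$, and it stops dropping at $\sqrt d$. We prove this by reducing tolerant testing of a norm to verification (§3), finding the hardest norm (§4), and returning to bandits (§5). Table 1 compares the results with earlier bounds.

**Related Works:** Fiez et al. [5] nearly attain $\rho^*\log(K/\delta)$ without advice. Katz-Samuels et al. [11] replace the union bound by a squared Gaussian width, which is at most of order $\rho^*\min\{d,\log K\}$. This is the best overhead we know of for verification, at any accuracy $\eta>0$. Chen et al. [4] show that a $\log K$ factor is needed for identification in combinatorial bandits, for algorithms that receive no advice. Maiti et al. [14] and Meisami [15] study the cost of estimating the optimal value. The latter applies moment matching to adaptive learners through a one-coordinate simulation argument. Error exponents with predicted means are studied in [19] for unstructured bandits.

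The closest work on tolerant testing is by Kania et al. [8], who treat $\ell_p$ norms in Gaussian noise, following Canonne et al. [3] for discrete distributions. We compare with their rate in §4. Moment matching for norms goes back to [12, 2]. Other tools are credited where they are used.

## 2 Formulation of the Verification Problem

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $c,C$ for positive absolute constants. Throughout,

$$0<\eta\le 1/2,\qquad 0<\delta\le 1/100,\qquad t=\log(1/\delta).$$

A random vector $\xi$ is *sub-Gaussian* if $\mathbb E e^{v^\top\xi}\le e^{|v|^2/2}$ for all $v$.

The arm set $\mathcal K$ is a finite subset of the unit ball that spans $\mathbb R^d$, $d\ge2$. The unknown vector $w$ satisfies $|w|\le1$. A query to $x$ returns $w^\top x$ plus independent noise. Our upper bounds allow any sub-Gaussian noise, and our lower bounds use standard Gaussian noise.

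For a distribution $p$ on $\mathcal K$ let $A(p)=\sum_xp_xxx^\top$. For a set $Y$ let

$$\rho(Y)=\inf_p\max_{y\in Y}y^\top A(p)^{-1}y,$$

where $p$ ranges over distributions with $A(p)$ invertible. If $x^*$ is the unique best arm and $\Delta_x=w^\top(x^*-x)$, put $\rho^*(w)=\rho(\{(x^*-x)/\Delta_x:x\ne x^*\})$.

An advice vector $\theta$ consists of an arm $\hat x$ and numbers $\hat\Delta_x>0$ for $x\neq\hat x$. It is *$\eta$-accurate* for $w$ if

$$|w^\top(\hat x-x)-\hat\Delta_x|\le\eta\hat\Delta_x\qquad\text{for all }x\ne\hat x .$$

**Definition 1.** *An $(\eta,\delta)$-verifier for $(\mathcal K,\theta)$ is a possibly adaptive, randomized algorithm with two properties. (1) If some arm is strictly better than $\hat x$, it outputs 'success' with probability at most $\delta$. (2) If $\theta$ is $\eta$-accurate, it outputs 'success' with probability at least $1-\delta$. Its* overhead *is the supremum of $\mathbb E_w[\text{number of queries}]/\rho^*(w)$ over all $w$ for which $\theta$ is $\eta$-accurate.*

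Queries made under inaccurate advice are free, which only strengthens a lower bound. Karnin's verifier must accept whenever $\hat x=x^*$ and $\Delta_x/2\le\hat\Delta_x\le3\Delta_x/2$ for all $x\ne x^*$ [9, Lemma 26]. All $1/3$-accurate advice meets this condition, so lower bounds for $\eta=1/3$ apply to his task.

## 3 From Tolerant Testing to Verification

In tolerant testing we observe $u+g$ with $g\sim\gamma$, and must distinguish $\|u\|\le\eta r$ from $\|u\|\ge r$. For a finite set $Y=-Y$ of unit vectors in $\mathbb R^n$, let $\|u\|_Y=\max_{y\in Y}y^\top u$.

**Definition 2.** *The set $Y$ is $(r,\eta,\delta)$-hard if there are finite sets $U_0\subseteq\{\|u\|_Y\le\eta r\}$ and $U_1\subseteq\{\|u\|_Y\ge r\}$ for which no test $\varphi:\mathbb R^n\to[0,1]$ satisfies*

$$\mathbb E\varphi(u+g)\ge3/4\ \ \text{for all }u\in U_0,\qquad \mathbb E\varphi(u+g)\le2\delta\ \ \text{for all }u\in U_1 .$$

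A verifier has more freedom than a test, because it can spend its queries on the coordinates that look suspicious. We neutralize this freedom by mixing the signal with a nuisance vector that the advice does not reveal.

**Theorem 3.** *If $Y\subset\mathbb R^n$ is $(r,\eta/2,\delta)$-hard, then there is a set of $|Y|+2n+1$ arms in $\mathbb R^{2n+1}$, and an advice vector, for which every $(\eta,\delta)$-verifier has overhead at least $cr^2$.*

*Proof.* By Kashin's theorem [10], there are an absolute constant $C_0\ge1$ and an $n$-dimensional subspace $V\subset\mathbb R^{2n}$ on which $|y|\le C_0\|y\|_1/\sqrt n$. Identify $\mathbb R^n$ isometrically with $V$. Extending the functional $y\mapsto u^\top y$ by Hahn–Banach shows that each $u\in V$ has a representative

$$\tilde u\in u+V^\perp,\qquad \|\tilde u\|_\infty\le C_0|u|/\sqrt n. \tag{1}$$

This is known as a Kashin representation [13].

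*The instance.* Let $v$ be a centered Gaussian vector in $V^\perp$ with covariance $4C_0^2I$. Choose $0<\lambda\le1/r$ so small that

$$\Pr[\lambda|u+v|>\eta/4]\le\delta\qquad\text{for all }u\in U_0\cup U_1 .$$

Put $\beta=1/(2\sqrt n)$. The arms, in $\mathbb R\times\mathbb R^{2n}$, and the advice are:

- the candidate $\hat x=(1/2,0)$;
- the probes $(0,e_i)$ for $i\le2n$, with advised gap $1/4$;
- the rivals $x_y=(1/2-\beta\lambda r,\ \beta y)$ for $y\in Y$, with advised gap $\beta\lambda r/2$.

Let $w=(1/2,\lambda(u+v))$. Then $w^\top(\hat x-x_y)=\beta\lambda(r/2-y^\top u)$. Suppose $\lambda|u+v|\le\eta/4$. Then $|w|\le1$, the advice is $\eta$-accurate if $u\in U_0$, and some rival beats $\hat x$ if $u\in U_1$.

The design with mass $1/2$ on $\hat x$ and $1/(4n)$ on each probe has $A(p)=\mathrm{diag}(1/8,I/(4n))$. Under accurate advice, the probes have gaps at least $1/8$ and the rivals have gaps at least $\beta\lambda r/4$. Hence

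$$\rho^*(w)\le\max\Big\{64(2+4n),\ \frac{16(8\lambda^2r^2+4n)}{\lambda^2r^2}\Big\}\le\frac{384n}{\lambda^2r^2}.$$

Set $T=n/(2C_0^2\lambda^2)$, and suppose a verifier has overhead at most $r^2/(7680C_0^2)$. Under accurate advice it makes at most $T/10$ queries in expectation. Abort it before it exceeds $T$ queries, and let $\mathcal A$ be the event that it outputs 'success'. Write $P_u$ for the law of the transcript, averaged over $v$. Using Markov's inequality,

$$P_u(\mathcal A)\ge(1-\delta)(0.9-\delta)\ge3/4\ \ \text{on }U_0,\qquad P_u(\mathcal A)\le2\delta\ \ \text{on }U_1. \tag{2}$$

*Removing adaptivity.* Let $x_1,x_2,\ldots\in\mathbb R^{2n}$ be the second components of the queried arms. The verifier's own choices contribute the same factor to the likelihood of a transcript for every $(u,v)$. The remaining factor is the exponential of a quadratic in $(u,v)$. Integrating over $v$ gives

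$$\frac{dP_u}{dP_0}=\exp\big(b^\top u-\tfrac12u^\top Ju\big),\qquad u^\top Ju=\min_{v\in V^\perp}\Big\{\lambda^2\sum_j\big(x_j^\top(u+v)\big)^2+\frac{|v|^2}{4C_0^2}\Big\},$$

where $b\in V$ and $J$ are functions of the transcript.

Substitute $v=\tilde u-u$. By (1), $|v|^2\le|\tilde u|^2\le2C_0^2|u|^2$. Also $|x_j^\top\tilde u|\le C_0|u|/\sqrt n$ for every arm, since for a rival $x_j^\top\tilde u=\beta y^\top u$. Each of the two terms is therefore at most $|u|^2/2$. Thus $0\preceq J\preceq I$ for every transcript.

Append to the transcript a vector $b'$ with conditional law $N((I-J)u,I-J)$, and set $z=b+b'$. The likelihood ratio of the extended transcript is $\exp(z^\top u-|u|^2/2)$. It has $P_0$-mean one for every $u\in V$, so $z\sim\gamma$ under $P_0$. For $\varphi(z)=P_0(\mathcal A\mid z)$ we obtain

$$P_u(\mathcal A)=\mathbb E_0\big[\varphi(z)e^{z^\top u-|u|^2/2}\big]=\mathbb E\varphi(u+g).$$

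By (2), this test contradicts the hardness of $Y$. □

The last step, in which unused information is topped up to a fixed budget, parallels adaptive composition in Gaussian differential privacy [17].

| Task | Tolerance | Existing bound | This paper |
|---|---|---|---|
| Verification overhead | constant | $O(d)$ [9, 11] | $\Theta(d)$ |
| Verification overhead | $d^{-\alpha}$, $0<\alpha\le\frac12$ | $O(d)$ | $\tilde\Theta(d^{1-\alpha})$ |
| Verification overhead | $d^{-\alpha}$, $\alpha>\frac12$ | $O(d)$ | $\Theta(\sqrt d)$ |
| Critical $r^2$, hardest norm | $n^{-\alpha}$, $0<\alpha<\frac12$ | $\tilde\Omega(\sqrt n+n^{1-2\alpha})$ [8], $O(n)$ | $\tilde\Theta(n^{1-\alpha})$ |

Table 1: Worst-case bounds for fixed $\delta$ and $\alpha$, with $K=2^d$. A tilde hides polylogarithmic factors.

## 4 Tolerant Testing of an Arbitrary Norm

We normalize a seminorm on $\mathbb R^n$ by $\|u\|\le|u|$, and ask how large $r^2$ must be for tolerant testing to be possible. For $\|u\|_1/\sqrt n$ at constant confidence, the answer is $\sqrt n+\eta^2n$ up to logarithms [8, Theorem 3.1]. A norm defined by a random code gives the same lower bound without the logarithms (Appendix A.1). Some norms, however, are polynomially harder.

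Our example uses a tree in which the four children of each node form a $2\times2$ array. Keeping one row of children at every node selects $R$ of the $R^2$ leaves, and so does keeping one column. A row selection and a column selection share exactly one leaf, like the two kinds of certificate of an AND–OR tree. A norm that looks for column selections therefore separates the two by a factor of $R$.

Low-order moments barely separate them, since $k$ leaves reveal the orientation of at most $k-1$ levels. We use polynomial extrapolation to hide a faint column selection among somewhat stronger selections made almost entirely of rows. Taking $R\approx1/\eta$ and $n/R^2$ disjoint trees gives $r^2\approx n/R\approx\eta n$, up to logarithms. Appendix A contains the proof. Put

$$\Psi(n,\eta,t)=\sqrt{nt}+\eta^2n+\frac{\eta n}{\log^5n}.$$

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ such that the following holds for $n\ge2$. If $t\le r^2\le c_1\Psi(n,\eta,t)$, then $\mathbb R^n$ contains an $(r,\eta,\delta)$-hard set with at most $e^{C_1r^2}$ elements. Also, $\{\pm e_1\}$ is $(\sqrt{t/2},\eta,\delta)$-hard.*

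No norm is much harder. In Appendix B we cover the null hypothesis by translates of one ellipsoid. A quadratic statistic checks that $u$ lies near one of these translates. After that, only $\exp(O(\eta n\log(1/\eta)))$ linear checks remain.

**Theorem 5.** *Let $\|\cdot\|\le|\cdot|$ be a seminorm on $\mathbb R^n$, and let*

$$r^2\ge C\big(t+\sqrt{nt}+\eta n\log(1/\eta)\big).$$

*Given $z_i=u+\xi_i$ for $i=1,2$, with $\xi_1,\xi_2$ independent and sub-Gaussian, one can distinguish $\|u\|\le\eta r$ from $\|u\|\ge r$ with both error probabilities at most $\delta$.*

One Gaussian observation $z$ yields two independent observations $z\pm g'$ of twice the variance, where $g'\sim\gamma$ is fresh noise. So Theorem 5 also applies to the model of Definition 2.

## 5 Application to Linear Bandits

Let $\Phi(d,K,\eta,\delta)$ be the optimal overhead of an $(\eta,\delta)$-verifier, in the worst case over sets of at most $K$ arms in dimension at most $d$ and over advice vectors. The lower bound on $\Phi$ combines Theorems 3 and 4. For the upper bound, we sample from the advised design as in [9], and apply Theorem 5 in place of the arm-by-arm check. Appendix C gives the details.

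**Theorem 6.** *For $d\ge5$, $K\ge2d$, $0<\eta\le1/2$ and $0<\delta\le1/100$,*

$$\Phi\ \ge\ c\Big(t+\min\Big\{\log K,\ \sqrt{dt}+\eta^2d+\frac{\eta d}{\log^5d}\Big\}\Big),$$

$$\Phi\ \le\ C\Big(t+\min\Big\{\log K,\ \sqrt{dt}+\eta d\log\frac1\eta\Big\}\Big).$$

*The upper bound is attained by a non-adaptive verifier.*

The two bounds agree up to constants at both ends of the range of $\eta$.

**Corollary 7.** *Under the same assumptions, $\Phi(d,K,1/3,\delta)=\Theta(t+\min\{\log K,d\})$. If $\eta\log(1/\eta)\le\sqrt{t/d}$, then $\Phi=\Theta(t+\min\{\log K,\sqrt{dt}\})$.*

The first statement shows that for $2d\le K\le e^d$, no verifier using the advice of [9] improves on $\rho^*\log(K/\delta)$ in the worst case.

Theorem 6 also locates the high-confidence regime. Whatever the value of $\eta>0$, a worst-case guarantee of $O(\rho^*\log(1/\delta))$ is possible exactly when $\log(1/\delta)=\Omega(\min\{\log K,d\})$. Better gap estimates reduce the cost below this threshold, but do not move the threshold.

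## 6 Conclusions

Gap estimates of relative error $\eta$ reduce the worst-case overhead of verification, at constant confidence, to about $\min\{\log K,\sqrt d+\eta d\}$. Our bounds leave a factor of at most $\log^5d\cdot\log(1/\eta)$ undetermined in the term $\eta d$. The hard arm sets depend on $\eta$ and $\delta$, and the lower bound does not cover exact advice ($\eta=0$) or advice of other kinds. We bound only the number of queries, and do not know whether a computationally efficient verifier attains the same bound.

# Supplementary Material

## A Hard Sets

For a distribution $\pi$, the law of $u+g$ with $u\sim\pi$ is $\pi*\gamma$. Total variation distance is denoted TV.

### A.1 Auxiliary Tools and Random Codes

The first lemma is a second-moment form of soft covering [6].

**Lemma 8.** *Let $\pi$ be supported on finitely many vectors of length $\varrho$. For every $N$ there is a list $\zeta_1,\dots,\zeta_N$ in its support whose uniform distribution $\pi'$ satisfies*

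$$\mathrm{TV}(\pi*\gamma,\pi'*\gamma)\le\tfrac12\sqrt{e^{\varrho^2}/N}.$$

*Proof.* The density of $N(\zeta,I)$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm $e^{\varrho^2}$. If the $\zeta_j$ are drawn independently from $\pi$, the expected squared $L^2(\gamma)$ distance between the two mixture densities is at most $e^{\varrho^2}/N$. Fix a list achieving this bound and apply Cauchy–Schwarz. □

**Lemma 9.** *The set $\{\pm e_1\}$ is $(\sqrt{t/2},\eta,\delta)$-hard. If $t\le r^2\le\max\{\sqrt{nt},\eta^2n/16\}$, there is an $(r,\eta,\delta)$-hard set in $\mathbb R^n$ of size at most $4e^{3r^2}$.*

*Proof.* If a test has mean at least $3/4$ under $\gamma$ and at most $3\delta$ under $P$, data processing gives

$$\mathrm{KL}(\gamma\,\|\,P)\ge\tfrac34\log\tfrac1{3\delta}-\log2>t/4. \tag{3}$$

For $U_0=\{0\}$ and $U_1=\{\sqrt{t/2}\,e_1\}$ the divergence equals $t/4$. This proves the first claim.

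For the second, let $\pi$ be uniform on $\{\pm r/\sqrt n\}^n$ and apply Lemma 8 with $N=\lceil e^{3r^2}\rceil$. The resulting distance is at most $e^{-r^2}\le\delta$. Take $U_1=\{\zeta_j\}$ and $Y=\{\pm\zeta_j/r\}$. A test as in Definition 2 then has mean at most $3\delta$ under $\pi*\gamma$.

If $r^2\le\sqrt{nt}$, take $U_0=\{0\}$ and make the classical computation of [7]. With $s=r^2/n$, the inequality $\log\cosh x\ge x^2/2-x^4/12$ gives

$$\mathrm{KL}(\gamma\,\|\,\pi*\gamma)=n\,\mathbb E\big[s/2-\log\cosh(\sqrt s\,g_1)\big]\le ns^2/4\le t/4.$$

This contradicts (3).

If $r^2\le\eta^2n/16$, let $U_0$ be the part of the support of $\pi$ where $\|u\|_Y\le\eta r$. By Hoeffding's inequality its complement has mass at most $|Y|e^{-\eta^2n/2}\le4e^{-5r^2}\le\delta$. The test then has mean at least $\frac34(1-\delta)>3\delta$ under $\pi*\gamma$, again a contradiction. □

### A.2 Rows and Columns

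Fix integers $\ell\ge2$ and $1\le h\le\ell$, and put

$$R=2^h,\qquad a=\frac1{6\ell^{7/2}},\qquad s_i=a\big(1+\ell(1+i^2)\big)\quad(0\le i\le\ell).$$

Then $a\ell\le s_i\le3a\ell^3=1/(2\sqrt\ell)$.

Consider the complete 4-ary tree of depth $h$, with the children of each node arranged in a $2\times2$ array. Its $R^2$ leaves are our coordinates. For $s\ge a$, define a distribution $\mu_s$ on $\mathbb R^{R^2}$ in three steps.

1. Independently label each of the $h$ internal levels *column* with probability $a/s$, and *row* otherwise. Call the labeling $\omega$, and let $|\omega|$ be its number of column levels.
2. At each internal node, independently choose one of the two lines of the type given by its level, uniformly at random. Let $S$ be the set of leaves reached from the root through chosen lines. Then $|S|=R$.
3. Put independent uniform values $\pm\sqrt s$ on $S$, and zero elsewhere.

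Under $\mu_a$ every level is a column level. A row meets a column in one child, and two columns meet in at most two. Hence, for every set $S^{\rm col}$ generated using only columns,

$$|S\cap S^{\rm col}|\le2^{|\omega|},\qquad\text{and under each }\mu_{s_i},\quad \mathbb E\,2^{|\omega|}\le(1+1/\ell)^h\le e. \tag{4}$$

**Lemma 10.** *Let $f_s$ be the density of $\mu_s*\gamma$ with respect to $\gamma$. There is a polynomial $q_s$ in $s$, of degree at most $\ell$ and with coefficients in $L^2(\gamma)$, such that*

$$\|f_s-q_s\|_{L^2(\gamma)}\le2^{-\ell}\qquad\text{for all }s\in\big[a,\ 1/(2\sqrt\ell)\big].$$

*Proof.* The Hermite polynomials $H_j$ are orthogonal under $\gamma$, with $\mathbb EH_j^2=j!$, and

$$e^{-s/2}\cosh(\sqrt s\,z)=\sum_{j\ge0}s^j\frac{H_{2j}(z)}{(2j)!}.$$

Conditionally on $\omega$, the density is therefore $\sum_{k\ge0}s^kF_{k,\omega}$, where

$$F_{k,\omega}(z)=\sum_{|\alpha|=k}\Pr[\operatorname{supp}\alpha\subseteq S\mid\omega]\ \prod_i\frac{H_{2\alpha_i}(z_i)}{(2\alpha_i)!}$$

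and $\alpha$ ranges over multi-indices on the leaves. Define $q_s=\sum_{k\le\ell}s^k\,\mathbb E_\omega F_{k,\omega}$, noting that the law of $\omega$ depends on $s$.

*Degree.* For a nonempty set $D$ of leaves, $\Pr[D\subseteq S\mid\omega]$ is a product over the internal nodes of the subtree joining $D$ to the root. A node with one child in this subtree contributes $1/2$, whatever its label. At most $|D|-1$ nodes have more than one child. So the product depends on at most $|D|-1$ labels, and its mean is a polynomial in $a/s$ of degree at most $|D|-1$. Since $|\operatorname{supp}\alpha|\le k$, the term $s^k\mathbb E_\omega F_{k,\omega}$ is a polynomial in $s$ of degree at most $k$.

*Remainder.* Fix $\omega$, and let $S,S'$ be independent given $\omega$. By orthogonality,

$$\sum_ks^{2k}\|F_{k,\omega}\|_{L^2(\gamma)}^2=\mathbb E\,(\cosh s)^{|S\cap S'|}.$$

A node common to the two selections has two common children with probability $1/2$, and none otherwise. Hence $\mathbb E(1+1/\ell)^{|S\cap S'|}=1+\varepsilon_h$, where

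$$\varepsilon_0=1/\ell,\qquad\varepsilon_{j+1}=\varepsilon_j+\varepsilon_j^2/2.$$

Since $1/\varepsilon_{j+1}\ge1/\varepsilon_j-1/2$ and $h\le\ell$, we have $\varepsilon_h\le2/\ell\le1$. As $\cosh(\ell^{-1/2})\le1+1/\ell$, it follows that $\sum_k\ell^{-k}\|F_{k,\omega}\|_{L^2(\gamma)}^2\le2$.

For $s\le1/(2\sqrt\ell)$, the terms with $k>\ell$ thus have total squared norm at most $2\cdot4^{-\ell-1}$. This holds for every $\omega$. Averaging over $\omega$ with the triangle inequality completes the proof. □

**Lemma 11.** *There are $\Lambda\in[1,20]$ and mixtures $\nu_+,\nu_-$ of $\mu_{s_0},\dots,\mu_{s_\ell}$ such that*

$$\mathrm{TV}\Big(\nu_+*\gamma,\ \big(\tfrac1\Lambda\mu_a+(1-\tfrac1\Lambda)\nu_-\big)*\gamma\Big)\le2^{-\ell}.$$

*Proof.* The affine map $s\mapsto(s-a)/(a\ell)-1$ sends $s_i$ to $i^2$ and $a$ to $-1$. Lagrange interpolation gives

$$q_a=\sum_ic_iq_{s_i},\qquad c_i=\prod_{j\ne i}\frac{-1-j^2}{i^2-j^2},\qquad\sum_ic_i=1 .$$

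We have $c_0=\prod_{j=1}^\ell(1+j^{-2})\le\sinh(\pi)/\pi<4$. For $i\ge1$, the identity $\prod_{j\ne i}|i^2-j^2|=(\ell-i)!(\ell+i)!/2$ gives

$$|c_i|=\frac{2c_0}{1+i^2}\cdot\frac{(\ell!)^2}{(\ell-i)!(\ell+i)!}\le\frac8{1+i^2}.$$

Thus $\sum_i|c_i|\le20$.

Let $c_i^\pm$ be the positive and negative parts of $c_i$, and let $\Lambda=\sum_ic_i^+$. Then $\sum_ic_i^-=\Lambda-1$, which is positive because the coefficient of $q_{s_1}$ is negative. Set

$$\nu_+=\frac1\Lambda\sum_ic_i^+\mu_{s_i},\qquad\nu_-=\frac1{\Lambda-1}\sum_ic_i^-\mu_{s_i}.$$

The two densities in the statement differ by $(f_a-\sum_ic_if_{s_i})/\Lambda$. By Lemma 10, this has $L^2(\gamma)$ norm at most $(1+\sum_i|c_i|)2^{-\ell}/\Lambda=2\cdot2^{-\ell}$. Total variation is at most half of that norm. □

### A.3 Many Trees

**Lemma 12.** *There is an absolute $c_2>0$ such that, if $n\ge2$ and $\sqrt n\le r^2\le c_2\eta n/\log^5n$, then $\mathbb R^n$ contains an $(r,\eta,\delta)$-hard set of size at most $e^{Cr^2}$.*

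*Proof.* Let $\ell=\lceil\log_2(100n)\rceil$, and let $a$ be as above. Let $R=2^h$ be the least power of two that is at least $10^5\ell^{3/2}/\eta$. Put

$$m=\Big\lceil\frac{6400r^2}{aR}\Big\rceil,\qquad\varrho^2=mRa .$$

The hypothesis gives $r^2\ge n/r^2\ge\log^5n/(c_2\eta)$. For small $c_2$ we therefore have $R\le r^2\le n$. It follows that $h\le\ell$, $m\ge8000$, and $80r\le\varrho\le81r$. Moreover, for small $c_2$,

$$mR^2=\varrho^2R/a\le Cr^2\ell^5/\eta\le n.$$

So $\mathbb R^n$ has room for $m$ blocks of $R^2$ coordinates. All vectors below vanish on the other coordinates.

*The set and the priors.* Every vector in the support of $\mu_a^{\otimes m}$ has length $\varrho$. Apply Lemma 8 to this distribution with $N=\lceil2500e^{\varrho^2}\rceil$, and let $Y=\{\pm\zeta_j/\varrho\}$. Then $|Y|\le e^{Cr^2}$.

Let $\pi_0=\nu_+^{\otimes m}$. To sample from $\pi_1$, pick $\zeta$ uniformly from the list. Then, independently for each block, keep it with probability $1/\Lambda$, and otherwise replace it by a draw from $\nu_-$.

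*The priors are indistinguishable.* The replacement can equally be performed on the noisy observation, using draws from $\nu_-*\gamma$. It therefore cannot increase total variation. Lemmas 8 and 11 give

$$\mathrm{TV}(\pi_0*\gamma,\pi_1*\gamma)\le1/100+m2^{-\ell}\le1/50. \tag{5}$$

*The norms are separated.* Call a block *background* if it was drawn from $\nu_+$ or $\nu_-$. The entries of each $y\in Y$ have magnitude at most $\sqrt a/\varrho$, and background entries have magnitude at most $\sqrt{3a\ell^3}$. By (4), simultaneously for all $y\in Y$, the background blocks contribute to $y^\top u$ at most

$$W=\frac{a\sqrt{3\ell^3}}{\varrho}\sum_{\text{background blocks }j}2^{|\omega_j|}$$

in absolute value. Under either prior,

$$\mathbb EW\le\frac{e\sqrt{3\ell^3}\,am}{\varrho}=\frac{e\sqrt{3\ell^3}\,\varrho}{R}\le\frac{\eta r}{100}.$$

So $W\le\eta r$ with probability at least $0.99$. Under $\pi_0$ all blocks are background, and this event gives $\|u\|_Y\le\eta r$.

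Under $\pi_1$, Chebyshev's inequality shows that at least $m/(2\Lambda)\ge m/40$ blocks are kept, except with probability $4\Lambda/m\le0.01$. For $y=\zeta/\varrho$, each kept block contributes $\varrho/m$ to $y^\top u$. Hence, with probability at least $0.98$,

$$\|u\|_Y\ge\varrho/40-\eta r\ge r.$$

Let $U_0$ and $U_1$ be the parts of the two finite supports on which these norm bounds hold. A test as in Definition 2 would have mean at least $0.74$ under $\pi_0*\gamma$ and at most $0.04$ under $\pi_1*\gamma$. This contradicts (5). □

Theorem 4 follows with $c_1=\frac13\min\{1/16,c_2\}$. Indeed, if $r$ is not covered by Lemma 9, then $\sqrt n\le r^2\le c_2\eta n/\log^5n$, and Lemma 12 applies.

## B A Tolerant Test for Every Norm

### B.1 Auxiliary Tools

A sub-Gaussian $\xi\in\mathbb R^n$ satisfies $\mathbb Ee^{|\xi|^2/4}=\mathbb Ee^{g^\top\xi/\sqrt2}\le2^{n/2}$. Hence

$$\Pr[|\xi|^2>2n+4x]\le e^{-x}. \tag{6}$$

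Let $\mathcal N(B,B')$ be the least number of translates of $B'$ that cover $B$. We use the existence of regular $M$-ellipsoids.

**Theorem 13** (Pisier [16]). *There is an absolute constant $C_3$ with the following property. For every $q\in[1,2)$ and every origin-symmetric convex body $B\subset\mathbb R^n$, there is a centered ellipsoid $\mathcal E$ such that, whenever $\sigma^q\ge C_3/(2-q)$,*

$$\max\{\log\mathcal N(B,\sigma\mathcal E),\ \log\mathcal N(\mathcal E,\sigma B)\}\le\frac{C_3\,n}{(2-q)\,\sigma^q}.$$

### B.2 The Test

Let $\eta_0$ be a small absolute constant. If $\eta\ge\eta_0$, the hypothesis of Theorem 5 and (6) give $|\xi_1|<r/4$ with probability at least $1-\delta$. It then suffices to accept when $\|z_1\|<3r/4$.

Assume from now on that $\eta<\eta_0$. After projecting orthogonally to the kernel of the seminorm, we may assume it is a norm. Its unit ball $B$ contains the Euclidean unit ball.

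Apply Theorem 13 with $\sigma=(100\eta)^{-1/2}$ and $q=2-1/\log\sigma$. Then $\sigma^q=\sigma^2/e$, so the conditions of the theorem hold when $\eta_0$ is small. Both covering numbers are at most $e^k$, where $k=O(\eta n\log(1/\eta))$.

Put $b=r/100$ and $F=(b/\sigma)\mathcal E$. Since $\eta rB=(b/\sigma^2)B$, there are at most $e^k$ points $u_j$ and at most $e^k$ points $v_l$ with

$$\eta rB\subseteq\bigcup_j(u_j+F),\qquad F\subseteq\bigcup_l(v_l+bB).$$

Let $y_{jl}$ be a norming functional for $u_j+3v_l$. That is, $y_{jl}^\top v\le\|v\|$ for all $v$, with equality at $u_j+3v_l$. In particular $|y_{jl}|\le1$.

Writing $\|\cdot\|_F$ for the norm with unit ball $F$, define

$$Q(v)=\min_{v'}\big\{|v-v'|^2+b^2\|v'\|_F^2\big\}.$$

This is a quadratic form $v^\top Mv$ with $0\preceq M\preceq I$.

**Algorithm 1** Tolerant Norm Test

> **Input:** observations $z_1,z_2$.
>
> 1. For each $j$, compute $\hat Q_j=(z_1-u_j)^\top M(z_2-u_j)$.
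> 2. If $\min_j\hat Q_j>3b^2$, reject.
> 3. If $\max_{j,l}y_{jl}^\top z_1>3r/4$, reject. Otherwise, accept.

Write $Q_j=Q(u-u_j)$.

**Lemma 14.** *Under the hypothesis of Theorem 5, with probability at least $1-\delta$, for all $j,l$,*

$$|\hat Q_j-Q_j|\le b\sqrt{Q_j}+b^2\qquad\text{and}\qquad|y_{jl}^\top\xi_1|\le b.$$

*Proof.* We have

$$\hat Q_j-Q_j=(u-u_j)^\top M(\xi_1+\xi_2)+\xi_1^\top M\xi_2 .$$

Since $|M(u-u_j)|^2\le Q_j$, the first term exceeds $b\sqrt{Q_j}$ in absolute value for some $j$ with probability at most $2e^{k-b^2/4}$.

The second term does not depend on $j$, so it needs no union bound. Conditioning on $\xi_1$ and using (6), it exceeds $b^2$ in absolute value with probability at most

$$\frac\delta4+2\exp\Big(-\frac{b^4}{4n+8\log(4/\delta)}\Big).$$

Finally, some $|y_{jl}^\top\xi_1|$ exceeds $b$ with probability at most $2e^{2k-b^2/2}$. These probabilities sum to at most $\delta$ once $b^2\ge C(k+t+\sqrt{nt})$. □

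**Lemma 15.** *On the event of Lemma 14, Algorithm 1 accepts if $\|u\|\le\eta r$ and rejects if $\|u\|\ge r$.*

*Proof.* If $\|u\|\le\eta r$, then $u-u_j\in F$ for some $j$. So $Q_j\le b^2$ and $\hat Q_j\le3b^2$. Also $y_{jl}^\top z_1\le\eta r+b<3r/4$ for all $j,l$. The test accepts.

Suppose $\|u\|\ge r$ and step 2 does not reject, so that $\hat Q_j\le3b^2$ for some $j$. Then $Q_j\le9b^2$, since otherwise $\hat Q_j\ge Q_j-b\sqrt{Q_j}-b^2>5b^2$. By the definition of $Q$, the vector $u-u_j$ is within Euclidean distance $3b$ of $3F$. Hence $\|u-u_j-3v_l\|\le6b$ for some $l$, and

$$y_{jl}^\top z_1\ge\|u_j+3v_l\|-7b\ge\|u\|-13b>3r/4.$$

Step 3 rejects. □

Lemmas 14 and 15 together prove Theorem 5.

## C Linear Bandits

### C.1 Lower Bound

Let $n=\lfloor(d-1)/2\rfloor$, so that $n\ge\max\{2,d/3\}$. Put

$$r^2=\min\big\{\log(K/2)/C_1,\ c_1\Psi(n,\eta/2,t)\big\}.$$

If $r^2\ge t$, Theorem 4 gives an $(r,\eta/2,\delta)$-hard set of size at most $K/2$. Otherwise we use the two-point hard set. In both cases, Theorem 3 yields an instance with at most $K/2+d\le K$ arms, in dimension at most $d$, with overhead at least $c\max\{t,r^2\}$. Since $\Psi(n,\eta/2,t)\ge c\Psi(d,\eta,t)$, this is the lower bound of Theorem 6.

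### C.2 Verification

Let $Y=\{(\hat x-x)/\hat\Delta_x:x\ne\hat x\}$. Accurate advice means that $|y^\top w-1|\le\eta$ for all $y\in Y$. A wrong candidate means that $y^\top w<0$ for some $y\in Y$. Fix a vector $w_0$ for which the advice is $\eta$-accurate. If there is none, output 'fail'.

*Sampling.* Choose $p$ with $\max_yy^\top A(p)^{-1}y\le2\rho(Y)$. By [1], any finite sum $\Sigma$ of rank-one positive semidefinite matrices in dimension $d+1$ has a nonnegative reweighting $\Sigma'$ with at most $4(d+1)$ nonzero terms and $\Sigma\preceq\Sigma'\preceq9\Sigma$. Apply this to $\sum_xp_x(x,1)(x,1)^\top$. We obtain weights $p'_x$, at most $4(d+1)$ of them nonzero, with

$$\sum_xp'_xxx^\top\succeq A(p),\qquad\sum_xp'_x\le9.$$

For a parameter $r$, query each arm $\lceil2r^2\rho(Y)p'_x\rceil$ times. The resulting design matrix $G$ satisfies $y^\top G^{-1}y\le r^{-2}$ on $Y$. Do this twice, obtaining least squares estimates $\hat w_1,\hat w_2$. The vectors $\xi_i=G^{1/2}(\hat w_i-w)$ are independent and sub-Gaussian.

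**Lemma 16.** *If $r\ge1$ and the advice is $\eta$-accurate, this procedure uses $O(r^2\rho^*(w))$ queries.*

*Proof.* It uses at most $36r^2\rho(Y)+8(d+1)$ queries, and $\rho(Y)\le(1+\eta)^2\rho^*(w)$. To absorb the second term, consider any design $p$, with mean $\bar x$. Since $\bar x\bar x^\top\preceq A(p)$,

$$\sum_xp_x(x^*-x)^\top A(p)^{-1}(x^*-x)\ge d-\bar x^\top A(p)^{-1}\bar x\ge d-1 .$$

All gaps are at most 2, so $\rho^*(w)\ge(d-1)/4$. □

*Deciding.* We use whichever of two rules needs the smaller $r$.

The first rule outputs 'success' when $y^\top\hat w_1\ge1/4$ for all $y\in Y$. It is correct whenever $\max_y|y^\top(\hat w_1-w)|\le1/4$. By a union bound, this fails with probability at most $2Ke^{-r^2/32}$. It also holds whenever $|\xi_1|\le r/4$. By (6), it therefore suffices to take

$$r^2=C\big(t+\min\{\log K,d\}\big).$$

For $\eta>1/8$, this is already within the claimed bound.

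The second rule applies when $\eta\le1/8$. Define

$$u=G^{1/2}(w-w_0),\qquad z_i=G^{1/2}(\hat w_i-w_0),\qquad\|v\|=r\max_{y\in Y}|y^\top G^{-1/2}v|.$$

Then $\|v\|\le|v|$ and $z_i=u+\xi_i$. Accurate advice gives $\|u\|\le2\eta r$, and a wrong candidate gives $\|u\|\ge(1-\eta)r\ge r/2$. Theorem 5, with radius $r/2$ and tolerance $4\eta$, distinguishes these cases when

$$r^2=C\big(t+\sqrt{dt}+\eta d\log(1/\eta)\big).$$

Together with Lemma 16, this proves the upper bound of Theorem 6. □
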